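\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\mathrm{div}}
\newcommand{\step}[2]{\medskip\noindent\underline{\textit{Step #1}}: #2\medskip}

\begin{document}
\title{Expected profit and cost yields under different volatilities:\\
which balance sheets have a unique value?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider finitely many expected profit and cost yields which are obstacles
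to one another, each computed with its own uniformly nondegenerate diffusion.
The data are bounded and sufficiently smooth. Loops of options that stay on
one side of the balance sheet are strictly penalized, while loops that visit
both sides may be free on a Lebesgue null set. A cluster is a group of yields
that can be strongly connected by options without forming a one-sided loop.
We prove that, in dimension at least two, the associated system of variational
inequalities is uniquely solvable for all such data if and only if every
cluster consists of two yields. More precisely, if the diffusion matrices of
each cluster lie on a segment, as they always do in dimension one, then every
continuous viscosity solution has locally square integrable second space
derivatives, and exactly one solution has polynomial growth. On the other hand,
one profit yield and two cost yields, with three constant diffusion matrices
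and $C^\infty$ exit costs, can have a continuum of bounded solutions in the
plane.
\end{abstract}

\noindent\textbf{AMS Classification subjects}: 60G40; 49L25; 35K85; 35A02; 93E20.

\section{Introduction}

The decision to leave an investment project depends on what the project is
expected to earn and on what it is expected to cost. Djehiche, Hamad\`ene and
Morlais \cite{DHM} describe these two quantities by optimal stopping problems,
one for a maximizer and one for a minimizer. Their values are tied by the
constraints $Y^1\ge Y^2-a$ and $Y^2\le Y^1+b$, where $a$ and $b$ are the cost and
the benefit of an exit. They show that the pair need not be unique when
$a=b=0$. They also show, for It\^o costs and generators independent of the
unknowns, that it is unique when $a\ne b$ at almost every time. Uniqueness and
regularity for the corresponding variational inequalities are left aside in
\cite{DHM}. Djehiche and Hamdi \cite{DH} add switching on both sides of the
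balance sheet, and report that the lack of uniqueness prevents them from making
the link with variational inequalities.

The condition ``$a\neq b$ almost everywhere'' is unusual. The comparison
theorems for systems with obstacles on both sides \cite{IK,DHM2} require that
no loop be free at \emph{any} point. This forbids a continuous $a-b$ to change
sign. The weaker condition suffices in \cite{DHM} because $Y^1-Y^2$ solves a
single reflected equation. That argument is lost when there are more than two
yields, or when the yields are computed with different models of the market.
Our aim is to find out how far the weaker condition really goes.

Let $I=I^+\cup I^-$ be a finite set, divided into profit yields and cost yields.
Let $\cE$ be a set of pairs $(i,j)$, $i\ne j$, called \emph{options}. The option
$(i,j)$ allows yield $i$ to be exchanged for yield $j$ plus a transfer $c_{ij}$.
Yield $i$ is computed with a diffusion $X^i$ in $\R^d$. For $i\in I^+$, and with
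$X^i_t=x$, we ask that
\begin{equation}\label{snell}
u^i(t,x)=\sup_{t\le\tau\le T}\mathbb E\Big[\int_t^\tau\psi_i(s,X^i_s)ds
+\max_{j:(i,j)\in\cE}(u^j+c_{ij})(\tau,X^i_\tau)1_{[\tau<T]}
+g_i(X^i_T)1_{[\tau=T]}\Big].
\end{equation}
For $i\in I^-$, $\sup$ and $\max$ are replaced by $\inf$ and $\min$. If
$\cP_i=\partial_t+\mathrm{Tr}(A_iD^2)+\mu_i\cdot\nabla$ is the space-time
generator of $X^i$, the corresponding system is
\[
(VI)\quad\left\{\begin{array}{ll}
\min\big\{u^i-\max_{j:(i,j)\in\cE}(u^j+c_{ij}),\,-\cP_iu^i-\psi_i\big\}=0,&i\in I^+,\\[3pt]
\max\big\{u^i-\min_{j:(i,j)\in\cE}(u^j+c_{ij}),\,-\cP_iu^i-\psi_i\big\}=0,&i\in I^-,\\[3pt]
u^i(T,\cdot)=g_i,&i\in I,
\end{array}\right.
\]
with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. The system of \cite{DHM}
is the case $I^+=\{1\}$, $I^-=\{2\}$, $c_{12}=-a$, $c_{21}=b$, $\cP_1=\cP_2$.

A \emph{loop} $\gamma$ is a directed cycle of options with no repeated vertex,
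and $c_\gamma$ is the sum of its transfers. The loop is \emph{one-sided} if it
stays in $I^+$ or in $I^-$, and \emph{mixed} otherwise. A \emph{cluster} is a set
$\Gamma\subset I$, with at least two elements, which is strongly connected by
some set of options $\cE_\Gamma\subset\cE\cap(\Gamma\times\Gamma)$ containing no
one-sided loop.

Assume that the diffusions are uniformly nondegenerate, that the data are
bounded and regular, that one-sided loops are strictly penalized, and that
$c_\gamma\ne0$ almost everywhere for mixed loops. Our main result is the
following alternative.
\begin{itemize}
\item If the matrices $A_i$ of each cluster lie on a segment, then $(VI)$ has
exactly one continuous viscosity solution of polynomial growth. This covers
every balance sheet when $d=1$. In any dimension, it covers arbitrary
volatilities when all clusters are pairs.
\item If $d\ge2$ and some cluster has at least three elements, then there are
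constant matrices $A_i$ and $C^\infty$ transfers for which $(VI)$ has a
continuum of bounded solutions.
\end{itemize}
Thus the criterion of \cite{DHM} survives a second volatility model, but not a
third. This cannot be seen under the classical condition on loops, where the
relation between the generators plays no role.

Here is the mechanism. When all the yields of a cluster are in contact, they
move together under the generator of the one yield which does not exercise an
option. That yield changes across the null set where loops are free. Smooth
data therefore hide an equation with discontinuous leading coefficients. For
two models we control this equation by the acute angle inequality of
Ladyzhenskaya and Sobolevskii \cite{Sob}, which Brezis and Evans \cite{BE} used
for the Bellman equation with two operators. We apply it to viscosity solutions
through an approximation in the spirit of Jensen \cite{Jen}.

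For three models, the loss of uniqueness is of the kind discovered by
Nadirashvili \cite{Nad} and Safonov \cite{Saf} for linear equations with
measurable coefficients. An example for a linear equation is not enough here,
however. A value of \eqref{snell} is a supersolution of its own smooth equation
\emph{everywhere}, and a cost yield is a subsolution of its own. The solutions
must therefore obey three global differential inequalities, and these force
them into $W^{1,2}_{2,loc}$. We construct such solutions with laminates, a
technique going back to \cite{MS,Far} and applied recently to nondivergence
equations in \cite{LST,CTW}. The new points are a splitting scheme that keeps
two solutions inside the cone defined by the three inequalities, and a way of
reaching the faces of this cone exactly on open sets.

Two mutual obstacles with different operators also appear in the two membranes
problem \cite{CDS,CDV,GMR}. There $a=b=0$, so the loop is free everywhere, and
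uniqueness fails unless a further equation is imposed.

Section 2 contains the assumptions, the known results that we use, and the
statements. Existence, regularity and uniqueness are proved in Section 3, and
the counter-example is built in Section 4.

\section{Preliminaries and the main results}

Let $Q=(0,T)\times\R^d$ and $z=(t,x)$. Put $\sigma_i=\pm1$ for $i\in I^\pm$.
A \emph{cylinder} is a set $R=(t_1,t_2)\times B$, with $B$ an open ball and
$\bar R\subset Q$. Its parabolic boundary $\partial_pR$ consists of its lateral
side and of the face $t=t_2$. We use the following spaces:
\begin{itemize}
\item $W=W^{1,2}_2(Q)$ is the space of $\varphi$ with
$\varphi,\partial_t\varphi,\nabla\varphi,D^2\varphi\in L^2(Q)$, and $W_{loc}$ is
its local version;
\item $W_0$ is the subspace of $W$ defined by $\varphi(T,\cdot)=0$.
\end{itemize}
The $L^2$ norm is written $\|\cdot\|$. For a continuous $u$, the inequality
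$\max_j\cP_ju\ge f$ is meant in the viscosity sense: it holds at $z$ for every
$C^{1,2}$ function touching $u$ from above at $z$. Reverse inequalities are
tested from below.

Our standing assumptions are these.
\begin{itemize}
\item[\textbf{(B1)}] $A_i,\mu_i\in C^2_b(\bar Q)$, and $A_i$ is symmetric with
$A_i\ge\nu\,\mathrm{Id}$ for some $\nu>0$.
\item[\textbf{(B2)}] $\psi_i\in C_b(\bar Q)$, $c_{ij}\in C_b^{1,2}(\bar Q)$,
$g_i\in C^2_b(\R^d)$, and $\sigma_i(g_i-g_j-c_{ij}(T,\cdot))\ge0$ for
$(i,j)\in\cE$.
\item[\textbf{(B3)}] $\sup c_\gamma<0$ for every loop in $I^+$, and
$\inf c_\gamma>0$ for every loop in $I^-$.
\end{itemize}
We call a family $(\cP_i)_{i\in\Gamma}$ \emph{collinear} if there are bounded,
Lipschitz, symmetric matrix fields $A,A'\ge\nu\,\mathrm{Id}$ such that $A_i(z)$
belongs to the segment $[A(z),A'(z)]$ for all $i\in\Gamma$ and all $z$. Nothing
is asked of the drifts. A family with at most two distinct fields $A_i$ is
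collinear. So is every family when $d=1$: take $A=\min A_i$ and $A'=\max A_i$.
The two conditions under study are:
\begin{itemize}
\item[\textbf{(N)}] For every mixed loop $\gamma$, the set $\{c_\gamma=0\}$ has
Lebesgue measure zero in $Q$.
\item[\textbf{(L)}] For every cluster $\Gamma$, the family
$(\cP_i)_{i\in\Gamma}$ is collinear.
\end{itemize}

\begin{definition}
An option $(i,j)$ is \emph{tight} for $u=(u^i)_{i\in I}$ at $z$ if
$u^i(z)=u^j(z)+c_{ij}(z)$. A \emph{solution} of $(VI)$ is a continuous $u$ on
$\bar Q$ such that $u^i(T,\cdot)=g_i$ and, for all $i$:
\begin{itemize}
\item[(i)] $\sigma_i(u^i-u^j-c_{ij})\ge0$ for all $(i,j)\in\cE$;
\item[(ii)] $\sigma_i(\cP_iu^i+\psi_i)\le0$ in $Q$;
\item[(iii)] $\cP_iu^i+\psi_i=0$ in the open set where no option leaving $i$ is
tight.
\end{itemize}
\end{definition}

This is the usual notion of continuous viscosity solution. Changing the signs of
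$u,\psi,c,g$ exchanges $I^+$ and $I^-$. We use this symmetry without further
comment.

We rely on five known results, all under (B1)--(B2).
\begin{itemize}
\item[\textbf{(K1)}] (\cite[Section 8]{EK}) Let $h\in C_b(\bar Q)$ with
$h(T,\cdot)\le g_i$. The value of the stopping problem \eqref{snell}, with $h$ in
place of the maximum, is continuous. It is the only bounded continuous viscosity
solution of $\min\{u-h,-\cP_iu-\psi_i\}=0$, $u(T,\cdot)=g_i$. In particular,
the bounded continuous solutions of \eqref{snell} and of $(VI)$ are the same.
\item[\textbf{(K2)}] (Krylov--Safonov; \cite{Wang,CKS}) The continuous functions
with $|u|\le K$, $\max_j\cP_ju\ge-K$ and $\min_j\cP_ju\le K$ are equicontinuous on
compact subsets of $[0,T)\times\R^d$.
\item[\textbf{(K3)}] (Evans--Krylov--Safonov; \cite{Wang,Lie}) Let $\mathcal Q_l$
be finitely many uniformly parabolic linear operators without zero order term.
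Let their coefficients and the functions $f_l$ be H\"older on $\bar R$, and let
$h$ be smooth. Then $\max_l(\mathcal Q_l\phi+f_l)=0$ in $R$, $\phi=h$ on
$\partial_pR$, has a solution $\phi\in C^{1,2}(R)\cap C(\bar R)$, which is the only
viscosity solution. It obeys a H\"older estimate on $\bar R$ whose exponent and
constant depend only on $R$, $h$, the ellipticity, and the sup norms of the
coefficients and of the $f_l$.
\item[\textbf{(K4)}] (\cite{Ish}) A viscosity inequality $\cP_iu\le f$ or
$\cP_iu\ge f$ in an open set, with $u,f$ continuous, holds there in the sense of
distributions. It therefore holds a.e.\ if $u\in W_{loc}$.
\item[\textbf{(K5)}] (\cite{Kry}) An operator $\cP$ as in (B1) is an isomorphism
from $W_0$ onto $L^2(Q)$, and $\cP\varphi\le0$ implies $\varphi\ge0$.
\end{itemize}

We can now state the main results.

\begin{thm}\label{T1}
Assume (B1)--(B3).
\begin{itemize}
\item[(a)] $(VI)$ has a bounded solution.
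\item[(b)] If (L) holds, every solution belongs to $W_{loc}(Q)$.
\item[(c)] If (L) and (N) hold, there is exactly one solution of polynomial
growth.
\end{itemize}
\end{thm}

\begin{thm}\label{T2}
Let $d\ge2$, and suppose that $(I^+,I^-,\cE)$ has a cluster with at least three
elements. Then there are data satisfying (B1)--(B3) and (N) for which $(VI)$ has
a continuum of bounded solutions, all in $W_{loc}(Q)$. In these data
$\mu_i=0$, $g_i=0$, the $\psi_i$ are constants, $c_{ij}\in C^\infty_b$, and the
$A_i$ are constant diagonal matrices taking three values.
\end{thm}

\begin{cor}
Fix $(I^+,I^-,\cE)$ and $d$. The system $(VI)$ has a unique bounded solution for
all data satisfying (B1)--(B3) and (N) if and only if $d=1$ or no cluster has
more than two elements.
\end{cor}

\begin{remark}\rm
Here are three examples, under (B1)--(B3) and (N).

(i) The system of \cite{DHM} has one cluster, which is a pair. It is uniquely
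solvable even if the two yields use different diffusions.

(ii) Take any number of profit yields, with arbitrary options among them. Attach
to each its own cost yield, with an option in each direction, and allow no other
option. All clusters are pairs, so uniqueness holds for arbitrary volatilities.

(iii) The system of \cite{DH} has four yields $(\pm,1),(\pm,2)$. The loop
$(+,1)\to(+,2)\to(-,2)\to(-,1)\to(+,1)$ makes them a cluster. Uniqueness holds if
the volatility depends only on the mode, or only on the side. For $d\ge2$ it can
fail if the volatility depends on both.
\end{remark}

We make no claim about degenerate diffusions, nor do we claim that every
non-collinear triple of matrices produces non-uniqueness.

\section{Proof of Theorem \ref{T1}}

\subsection{Collinear operators}

In this subsection $(\cP_i)_{i\in\Gamma}$ is a collinear family. A \emph{weight}
is a Borel map $\theta=(\theta_i)_{i\in\Gamma}$ on $Q$ with $\theta_i\ge0$ and
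$\sum\theta_i=1$. We set $\cP_\theta=\sum\theta_i\cP_i$.

\begin{lemma}\label{L1}
For every weight $\theta$, the operator $\cP_\theta:W_0\to L^2(Q)$ is an
isomorphism, and $G_\theta=(-\cP_\theta)^{-1}$ preserves positivity. Moreover,
\begin{equation}\label{glob}
\|\varphi\|_W\le C\|\cP_\theta\varphi\|,\qquad\varphi\in W_0,
\end{equation}
and, for any cylinder $R$, any $\chi\in C_c^\infty(R)$ and any
$\phi\in C^{1,2}(R)$,
\begin{equation}\label{loc}
\|\chi^2\phi\|_W\le C_\chi\big(\|\cP_\theta\phi\|_{L^2(R)}+\|\phi\|_{L^2(R)}\big).
\end{equation}
The constants do not depend on $\theta$.
\end{lemma}

\begin{proof}
For \eqref{glob} we may take $\varphi$ smooth with bounded support. Let
$\lambda\ge1$ and $w=e^{\lambda t}\varphi$. Put
\[
Sw=w_t-\lambda w+\dv(A\nabla w),\qquad S'w=w_t-\lambda w+\dv(A'\nabla w),
\]
and $N^2=\|w_t\|^2+\|D^2w\|^2+\lambda^2\|w\|^2$. Below, $c$ and $C$ do not depend
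on $\lambda$. Integration by parts gives $\|\nabla w\|\le CN/\sqrt\lambda$. Since
$w(T,\cdot)=0$, we also have
\[
\|w_t-\lambda w\|^2\ge\|w_t\|^2+\lambda^2\|w\|^2,\qquad
\int(w_t-\lambda w)\,\dv((A+A')\nabla w)\ge-C\|\nabla w\|^2 .
\]
For $H^1$ vector fields, $\int\dv V\,\dv V'=\int\sum_{k,l}\partial_kV_l\,\partial_lV'_k$.
For symmetric $H$, $\mathrm{Tr}(AHA'H)\ge\nu^2|H|^2$. Hence
\[
\int\dv(A\nabla w)\,\dv(A'\nabla w)\ge\nu^2\|D^2w\|^2
-C\|\nabla w\|\big(\|D^2w\|+\|\nabla w\|\big).
\]
Adding the three inequalities, we get $\int Sw\,S'w\ge cN^2$ for large $\lambda$.

By collinearity, $e^{\lambda t}\cP_\theta\varphi=f+O(|\nabla w|)$, where $f$ lies
between $Sw$ and $S'w$ at each point. Thus $(Sw-f)(S'w-f)\le0$, and
\[
cN^2\le\int f\,(Sw+S'w)\le C\|f\|N .
\]
It follows that $N\le C\|e^{\lambda t}\cP_\theta\varphi\|+CN/\sqrt\lambda$. Fixing
$\lambda$ large proves \eqref{glob}.

By \eqref{glob}, (K5) and the method of continuity, $\cP_\theta$ is an
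isomorphism. Let $\theta_n\to\theta$ a.e.\ be mollified weights. If
$\varphi=G_\theta f$, then
$\|G_{\theta_n}f-\varphi\|_W\le C\|(\cP_{\theta_n}-\cP_\theta)\varphi\|\to0$. So
positivity follows from (K5).

Finally, \eqref{glob} bounds $\|\chi^2\phi\|_W$ by
$C_\chi(\|\cP_\theta\phi\|+\|\chi\nabla\phi\|+\|\phi\|)$, with norms taken on $R$.
The middle term is absorbed by means of
\[
\|\chi\nabla\phi\|^2=-\int\phi\,\dv(\chi^2\nabla\phi)
\le C_\chi\|\phi\|\big(\|\chi^2\phi\|_W+\|\chi\nabla\phi\|+\|\phi\|\big).\qedhere
\]
\end{proof}

The next lemma is a maximum principle in $W$. The usual one, due to Bony and
Krylov, needs derivatives in $L^{d+1}$.

\begin{lemma}\label{L2}
Let $\phi_i\in W$, $i\in\Gamma$, have compact support in $Q$, and let
$m=\max_i\phi_i$. Suppose that at almost every point of $\{m>0\}$ there is an $i$
with $\phi_i=m$ and $\cP_i\phi_i\ge0$. Then $m\le0$ a.e.
\end{lemma}

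\begin{proof}
Let $\theta$ be a weight which selects such an index on $\{m>0\}$. The derivatives
$\partial_t,\nabla,D^2$ of an element of $W$ vanish a.e.\ on its zero set.
Applying this to $\phi_i-\phi_j$ and to $\phi_i$, we get
\begin{equation}\label{sel}
\cP_\theta\phi_i\ge0\quad\text{a.e.\ on }\{\phi_i=m^+\},\qquad i\in\Gamma.
\end{equation}
Let $\Phi(y)=\eps\log(1+\sum_ie^{y_i/\eps})$. This function is convex, and
$0\le\partial_i\Phi\le1$. If the $\phi_i$ are smooth, then
$\cP_\theta\Phi(\phi)\ge\sum_i\partial_i\Phi(\phi)\cP_\theta\phi_i$. Lemma \ref{L1}
then gives
\[
\Phi(\phi)-\Phi(0)\le G_\theta\Big[\sum_i\partial_i\Phi(\phi)\,(\cP_\theta\phi_i)^-\Big].
\]
Both sides are continuous from $W$ to $L^2$, so this inequality holds for the
given $\phi_i$. Let $\eps\to0$. The left side tends to $m^+$. Also
$\partial_i\Phi(\phi)\to0$ on $\{\phi_i<m^+\}$. By \eqref{sel} and dominated
convergence, the right side tends to $0$ in $L^2$.
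\end{proof}

\begin{lemma}\label{L3}
Let $R$ be a cylinder, $i\in\Gamma$ and $K\ge0$. Let $u\in C(\bar R)$ satisfy
$\cP_iu\le K$ in $R$. Suppose that there are continuous functions $u_n\to u$
uniformly, and Lipschitz functions $F_n\ge K$ bounded in $L^2(R)$, such that
$\max_{j\in\Gamma}\cP_ju_n\ge-F_n$ in $R$. Then $u\in W_{loc}(R)$.
\end{lemma}

\begin{proof}
Fix $n$ and put $\delta=\sup|u_n-u|+1/n$. Choose a smooth $h$ with
$|h-u|\le\delta$. Let $\beta:\R\to[0,1]$ be Lipschitz, equal to $1$ on
$(-\infty,-2]$ and to $0$ on $[2,\infty)$. We solve
\begin{equation}\label{aux}
\max_{j\in\Gamma}\big((1-s)\cP_i+s\cP_j\big)\phi=(1-2s)(F_n+1),
\qquad s=\beta\Big(\frac{\phi-h}{\delta}\Big),
\end{equation}
with $\phi=h$ on $\partial_pR$. To do so, replace $\phi$ in the definition of $s$
by a given H\"older function and apply (K3). The H\"older bound in (K3) does not
depend on the given function. The resulting map therefore preserves a H\"older
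ball, which is convex and compact in $C(\bar R)$. The map is continuous by the
stability and uniqueness of viscosity solutions. Schauder's theorem gives a
solution $\phi\in C^{1,2}(R)\cap C(\bar R)$ of \eqref{aux}.

Suppose that $\phi-u>4\delta$ somewhere. For small $\eps$, the function
$\phi-u-\eps/(t-t_1)$ has a maximum larger than $4\delta$, attained in $R$. At
that point $s=0$, so $\cP_i(\phi-\eps/(t-t_1))\ge F_n+1>K$. This contradicts
$\cP_iu\le K$. Similarly, if $u_n-\phi>4\delta$ somewhere, consider a maximum
point of $u_n-\phi-\eps/(t-t_1)$. There $s=1$, so
$\max_j\cP_j(\phi+\eps/(t-t_1))\le-F_n-1$, which contradicts the assumption on
$u_n$. Hence $|\phi-u|\le5\delta$.

By \eqref{aux}, $|\cP_\theta\phi|\le F_n+1$ for some weight $\theta$. By
\eqref{loc}, the functions $\phi$ are bounded in $W_{loc}(R)$ uniformly in $n$,
and they converge to $u$.
\end{proof}

\subsection{Existence and regularity}

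Subtracting $g_i$ from $u^i$ preserves (B1)--(B3) and every $c_\gamma$. So we
assume that $g_i=0$. For $\kappa\in(0,1]$, let $(VI_\kappa)$ be the system in which
each $u^j+c_{ij}$ is replaced by $\kappa u^j+c_{ij}$. Put
\[
K=\max_j\|\psi_j\|_\infty+|I|\max_{j\in I,\,(k,l)\in\cE}\|\cP_jc_{kl}\|_\infty .
\]
We shall use the barrier
\begin{equation}\label{barrier}
\Theta=e^{\lambda(T-t)}(1+|x|^2)^q+1/t .
\end{equation}
Given $q\ge1$, we take $\lambda$ so large that $\cP_j\Theta\le-1$ for all $j$.

\step{1}{Following the tight options.}

\noindent Let $u$ solve $(VI_\kappa)$ and let $i\in I^+$. Suppose that no
one-sided loop has all its options tight at $z\in Q$. When $\kappa=1$ this is
automatic by (B3), since a tight loop has $c_\gamma(z)=0$.

Start from $i_0=i$. As long as the current index is in $I^+$ and has an option
which is tight at $z$, move along such an option. The walk stops at some
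$j=i_k$ with $k<|I|$. Either $j\in I^-$, or $j$ has no tight option at $z$. In
both cases $\cP_ju^j+\psi_j\ge0$ near $z$. Moreover,
\[
u^i\ge\kappa^ku^j+\sum_{l<k}\kappa^lc_{i_li_{l+1}},
\]
with equality at $z$. Consequently
\begin{equation}\label{walk}
\cP_j\varphi(z)\ge-K\quad\text{for every }\varphi\text{ touching }u^i
\text{ from above at }z .
\end{equation}
We also have $\cP_iu^i\le K$, by the definition of a solution.

\step{2}{Proof of (a).}

\noindent Let $\kappa<1$. Consider the bounded continuous vectors $u$ vanishing at
time $T$. To such a $u$, associate the values of the stopping problems whose
obstacles are built from $\kappa u^j+c_{ij}$. By (K1), this defines a map of that
space into itself. It is a contraction of ratio $\kappa$ for the sup norm. Its
fixed point $u_\kappa$ solves $(VI_\kappa)$.

Never stopping is allowed, so $\sigma_iu^i_\kappa\ge-KT$. If a loop $\gamma$ in
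$I^+$ were tight at some point, summing along it would give
\[
c_\gamma=(1-\kappa)\sum_{i\in\gamma}u^i_\kappa\ge-(1-\kappa)|I|KT .
\]
This contradicts (B3) for $\kappa$ close to $1$. Loops in $I^-$ are excluded in
the same way. By Step 1, every component then satisfies
\[
\max_j\cP_ju^i_\kappa\ge-K,\qquad\min_j\cP_ju^i_\kappa\le K .
\]
Comparison with $\pm(K(T-t)+\eps\Theta)$ gives $|u_\kappa^i|\le K(T-t)$. By (K2),
a subsequence converges locally uniformly on $\bar Q$ as $\kappa\to1$. The limit
solves $(VI)$ by the stability of viscosity inequalities.

\step{3}{Proof of (b).}

\noindent Let $u$ be a solution and $z_0\in Q$. Let $\mathcal G$ be the set of
options tight at $z_0$. Choose a cylinder $R\ni z_0$ in which no other option is
ever tight. The graph $\mathcal G$ has no one-sided loop. So each of its strongly
connected components is a single yield or a cluster, and carries a collinear
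family by (L).

We argue by induction over the components, starting with those that no option of
$\mathcal G$ leaves. Let $\Gamma$ be a component, and suppose that
$u^j\in W_{loc}(R)$ for every $j\notin\Gamma$ that can be reached from $\Gamma$
in $\mathcal G$. By symmetry it suffices to treat $i\in\Gamma\cap I^+$.

Consider the simple paths $i=i_0,\dots,i_k$ in $\mathcal G$ with
$i_0,\dots,i_{k-1}\in\Gamma\cap I^+$ and $i_k\notin\Gamma$. Let $\mathcal H$ be the
finite, possibly empty, set of the corresponding functions
$u^{i_k}+\sum_{l<k}c_{i_li_{l+1}}$. Each $h\in\mathcal H$ is continuous, belongs to
$W_{loc}(R)$, and satisfies $h\le u^i$. At a point where $u^i>\max\mathcal H$, the
walk of Step 1 stays in $\Gamma$. So \eqref{walk} gives
\begin{equation}\label{inside}
\max_{j\in\Gamma}\cP_ju^i\ge-K\quad\text{in }R\cap\{u^i>\max\mathcal H\}.
\end{equation}

Let $R'$ be a cylinder with closure in $R$. Mollify each $h\in\mathcal H$ to get
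smooth functions $h_n$, bounded in $W^{1,2}_2(R')$, with $|h_n-h|\le1/n$ on
$\bar R'$. Put
\[
u_n=\max\Big\{u^i,\ \max_{h\in\mathcal H}h_n+\frac2n\Big\},\qquad
F_n=K+\sum_{h\in\mathcal H}|\cP_ih_n| .
\]
Then $u^i\le u_n\le u^i+3/n$. Let $\varphi$ touch $u_n$ from above at a point of
$R'$. If $u_n=h_n+2/n$ there for some $h$, then $\cP_i\varphi\ge\cP_ih_n\ge-F_n$.
Otherwise $u_n=u^i>\max\mathcal H$ there, and \eqref{inside} applies. Thus
$\max_{j\in\Gamma}\cP_ju_n\ge-F_n$ in $R'$. Lemma \ref{L3} gives
$u^i\in W_{loc}(R')$, which completes the induction. \qed

\subsection{On the uniqueness of the solution of $(VI)$}

We prove (c). Let $u,v$ be solutions of polynomial growth, and put
$w^i=u^i-v^i$. Call $(i,j)$ \emph{active} at $z$ if either $i\in I^+$ and the
option is tight for $u$, or $i\in I^-$ and it is tight for $v$. The constraint
satisfied by the other solution shows that
\begin{equation}\label{active}
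\begin{array}{c}
\text{if $(i,j)$ is active at $z$, then }w^i(z)\le w^j(z),\\
\text{with equality only if $(i,j)$ is tight for both $u$ and $v$.}
\end{array}
\end{equation}
By (b) and (K4), we also have
\begin{equation}\label{inactive}
\cP_iw^i\ge0\quad\text{a.e.\ on the set where no option leaving $i$ is active.}
\end{equation}
Indeed, if $i\in I^+$, then $\cP_iu^i+\psi_i=0\ge\cP_iv^i+\psi_i$ a.e.\ on this
set. If $i\in I^-$, then $\cP_iu^i+\psi_i\ge0=\cP_iv^i+\psi_i$.

Suppose that some $w^i$ takes a positive value. Take $q$ large in
\eqref{barrier} and $\eps$ small. Then $M=\max_{i,z}(w^i-\eps\Theta)(z)$ is positive
and is attained at some $z_0\in Q$. Let $J$ be the set of indices attaining it at
$z_0$, and let $\mathcal G$ be the set of options active at $z_0$ and issued from
$J$. By \eqref{active}, these options end in $J$ and are tight for $u$ at $z_0$.
So $\mathcal G$ has no one-sided loop.

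Choose a strongly connected component $\Gamma$ of $(J,\mathcal G)$ which no option
of $\mathcal G$ leaves. It is a single yield or a cluster, so
$(\cP_i)_{i\in\Gamma}$ is collinear. By continuity, there is a neighbourhood $U$
of $z_0$ in which every active option issued from $\Gamma$ ends in $\Gamma$.

For $z\in U$, let $J(z)$ be the set of $i\in\Gamma$ maximizing $w^i(z)$. Suppose
that every element of $J(z)$ has an active option. By \eqref{active}, these options
end in $J(z)$ and are tight for $u$. They therefore contain a loop $\gamma$ with
$c_\gamma(z)=0$. By (B3) and (N), this happens only for $z$ in a null set. In view
of \eqref{inactive}, for almost every $z\in U$ there is an $i\in J(z)$ with
$\cP_iw^i(z)\ge0$.

Let $\Psi=\eps\Theta+|z-z_0|^4$. Choose $r>0$ so small that
$\bar B_r(z_0)\subset U$ and $\cP_i\Psi\le0$ in $B_r(z_0)$ for all $i$. Take
$\chi\in C_c^\infty(U)$ with $\chi\ge0$ and $\chi=1$ on $B_r(z_0)$, and set
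\[
\phi_i=\chi\,(w^i-\Psi-M+r^4/2),\qquad i\in\Gamma .
\]
The continuous function $\max_i\phi_i$ is positive at $z_0$ and nonpositive outside
$B_r(z_0)$. The $\phi_i$ satisfy the hypothesis of Lemma \ref{L2}, which is a
contradiction. Hence $u\le v$, and by symmetry $u=v$. \qed

\section{Non-uniqueness: three volatilities}

Theorem \ref{T2} will be deduced from the following statement.

\begin{prop}\label{P}
Let $d\ge2$. There exist operators $\cR_k=\partial_t+\mathrm{Tr}(D_kD^2)$, with
constant positive definite diagonal matrices $D_k$, constants $f_k$, and disjoint
open sets $O_k\subset Q$, $k=1,2,3$, whose union has full measure, with the
following property. There are two distinct bounded continuous functions on
$\bar Q$, vanishing at time $T$, every convex combination $w$ of which satisfies
\begin{equation}\label{signs}
\cR_1w+f_1\le0,\qquad\cR_2w+f_2\ge0,\qquad\cR_3w+f_3\ge0\qquad\text{in }Q,
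\end{equation}
and is smooth in each $O_k$, with $\cR_kw+f_k=0$ there.
\end{prop}

\subsection{Proof of Proposition \ref{P}}

We work with $d=2$. For $d>2$, add the Laplacian in the other variables and let
all functions be independent of them. For small $\delta,\eta>0$, put
\[
\xi_1=(1,\eta,\eta),\quad\xi_2=(\eta,1,\delta),\quad\xi_3=(\eta,\delta,1),\quad
\xi_0=\xi_1+\xi_2,
\]
and define three scalar operators by
\[
\ell=(\ell_1,\ell_2,\ell_3)=\xi_1\,\partial_{x_1}^2+\xi_2\,\partial_{x_2}^2+\xi_3\,\partial_t .
\]
Let $\bar p=(-3,1,1)$. We define $\cR_k$ and $f_k$ by dividing $\ell_k$ and
$\bar p_k$ by the coefficient of $\partial_t$ in $\ell_k$. The \emph{state} of a
smooth function $w$ is $\ell w+\bar p\in\R^3$. Then \eqref{signs} says that the
state lies in the closure of the cone
\[
\cC=\{p\in\R^3:\ p_1<0,\ p_2>0,\ p_3>0\}.
\]

\step{1}{An invariant cone.}

\noindent For $k=1,2,3$ and $s\ge0$, define the linear map
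\[
T_k^sp=p+(s-1)p_k\,\xi_k .
\]
It multiplies $p_k$ by $s$, and $T_k^sT_k^{s'}=T_k^{ss'}$. Say that $p$ is
\emph{$k$-admissible} if $p\in\cC$ and the two coordinates of $T_k^0p$ other than the
$k$-th have the strict signs required in $\cC$. This is an open condition. It
implies that $T^s_kp\in\cC$ for $0<s\le1$. Let
\[
V=\Big\{m\,\big(-3(1-r),\,1+r,\,1+r+y\big):\ m>0,\ |r|<\tfrac1{10},\ |y|<\tfrac1{100}\Big\}.
\]
This is an open cone in $\cC$ containing $\bar p$, and $m=m(p)=p_2/2-p_1/6$ is
linear. Define
\[
S_\pm p=p\pm\tfrac12m(p)\,\xi_0,
\]
\[
M_+=T_1^{9/(5\delta^2)}\,T_3^{1/\delta}\,T_2^{1/\delta^2}\,S_+,\qquad
M_-=T_1^{6/(7\delta^2)}\,T_2^{1/\delta}\,T_3^{1/\delta^2}\,S_- .
\]

\begin{lemma}\label{L4}
One can fix $\delta\in(0,\frac12)$ and $\eta>0$ such that, for every $p\in V$, we have
$M_\pm p\in V$, and the four successive points met in computing each of $M_+p$ and
$M_-p$ are $k$-admissible for $k=1,2,3$.
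\end{lemma}

\begin{proof}
By homogeneity take $m=1$. We let $(r,y)$ range over the closed rectangle. The
conclusions are open conditions, so by compactness it suffices to prove them for
$\eta=0$ and one small $\delta$. When $\eta=0$,
\[
S_+p=\big(-\tfrac52+3r,\ \tfrac32+r,\ 1+r+y+\tfrac\delta2\big),\qquad
S_-p=\big(-\tfrac72+3r,\ \tfrac12+r,\ 1+r+y-\tfrac\delta2\big).
\]
A point is then admissible for all $k$ exactly when $p_1<0$, $p_2>\delta p_3$ and
$p_3>\delta p_2$. This set contains $S_\pm p$ for small $\delta$, and it is
preserved by every $T_k^s$ with $s\ge1$. This proves admissibility.

For $q$ in a bounded set, direct computation gives
\begin{align*}
T_3^{1/\delta}T_2^{1/\delta^2}q&=\big(q_1,\ \delta^{-2}(q_2+O(\delta)),\ \delta^{-2}(q_2+O(\delta))\big),\\
T_2^{1/\delta}T_3^{1/\delta^2}q&=\big(q_1,\ \delta^{-2}(q_3+O(\delta)),\ \delta^{-2}(q_3+O(\delta))\big).
\end{align*}
As $\delta\to0$, the vectors $\frac23\delta^2M_+p$ and $\delta^2M_-p$ therefore converge
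uniformly to $(-3(1-\alpha),1+\beta,1+\beta)$, where
\[
(\alpha,\beta)=\big(\tfrac65r,\tfrac23r\big)\quad\text{and}\quad
(\alpha,\beta)=\big(\tfrac67r,\,r+y\big),
\]
respectively. Such a vector has parameters $y'=0$ and
$r'=(\alpha+\beta)/(2+\beta-\alpha)$. In the first case $|r'|\le28/292$, and in the
second $|r'|\le137/1383$. Both bounds are less than $1/10$. So the limits lie in a
compact subset of $V$.
\end{proof}

\step{2}{The set of allowed states.}

\noindent We build the two functions together. The state of a pair is a $3\times2$
matrix $P$, whose columns are the two states and whose rows are denoted by
$P_k\in\R^2$. The maps of Step 1 act on each column. We call $P$ $k$-admissible if
both columns are. Let
\[
\Lambda=\{\xi_k\otimes y:\ k=0,1,2,3,\ y\in\R^2\}.
\]
Note that $T_k^sP-P$ and $S_\pm P-P$ belong to $\Lambda$.

Put $\cU_0=V\times V$. Obtain $\cU_{n+1}$ by adding to $\cU_n$:
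\begin{itemize}
\item[(i)] the segments $[P',P'']$ with $P',P''\in\cU_n$ and $P'-P''\in\Lambda$;
\item[(ii)] the points $T_k^sP$ with $0<s\le1$ and $P\in\cU_n$ $k$-admissible.
\end{itemize}
Each $\cU_n$ is contained in $\cC\times\cC$. It is also open: in (i) translate both
endpoints, and in (ii) use that $T_k^s$ is invertible. Let $\cU=\bigcup_n\cU_n$. If
$P\in\cU_0$, then $M_\pm P\in\cU_0$ by Lemma \ref{L4}. Undoing the maps $T_k^s$ one
at a time by rule (ii), we see that all the intermediate points belong to $\cU$.

A \emph{cell} is the image of the closed unit ball of $\R^{1+2}$ under a translation
and a dilation $(t,x)\mapsto(r^2t,rx)$. Consider a field of states on an open set
$\omega$, together with finitely many disjoint cells in $\omega$, each labelled $1$,
$2$ or $3$. We call the field \emph{good} if
\begin{itemize}
\item outside the cells it takes its values in $\cU$;
\item on a cell labelled $k$ it takes its values in $\bar\cC\times\bar\cC$, and its
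$k$-th row vanishes.
\end{itemize}
For $P\in\cU$, let $\rho(P)$ be the supremum of the numbers $\rho\ge0$ with the
following property. For every bounded open $\omega$ and every $\eps>0$, there is
$\varphi\in C_c^\infty(\omega;\R^2)$ with $|\varphi|\le\eps$ such that $P+\ell\varphi$
is good, with cells of total measure at least $\rho|\omega|$.

\step{3}{A uniform lower bound for $\rho$.}

\begin{lemma}\label{L5}
If $P',P''\in\cU$, $P'-P''\in\Lambda$ and $P=\theta P'+(1-\theta)P''$ with
$0<\theta<1$, then $\rho(P)\ge\theta\rho(P')+(1-\theta)\rho(P'')$.
\end{lemma}

\begin{proof}
Write $P'-P''=\xi_k\otimes y$. Let $h$ be a smooth $1$-periodic function with mean
zero and values in $[-\theta,1-\theta]$. Choose it equal to $1-\theta$ and to $-\theta$
on two open intervals of lengths close to $\theta$ and $1-\theta$. Let $H_1,H_2$ be
periodic with $H_1'=H_2''=h$. Take $\chi\in C_c^\infty(\omega;[0,1])$ equal to $1$ on
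an open subset of almost full measure.

If $k=3$, put $\varphi=n^{-1}\chi H_1(nt)\,y$. If $k=1,2,0$, put
$\varphi=n^{-2}\chi H_2(n\zeta)\,y$ with $\zeta=x_1$, $x_2$, $x_1+x_2$,
respectively. In each case
\[
P+\ell\varphi=P+\chi h\,\xi_k\otimes y+O(1/n),
\]
where $h$ is evaluated at $nt$ or $n\zeta$, and the error vanishes in the interior of
$\{\chi=1\}$. The segment $[P',P'']$ is a compact subset of the open set $\cU$. So
for large $n$ this field lies in $\cU$. It equals $P'$ and $P''$ on open sets of
measure close to $\theta|\omega|$ and $(1-\theta)|\omega|$. Now apply the definitions
of $\rho(P')$ and $\rho(P'')$ in these sets.
\end{proof}

Oscillations cannot be used to reach a face of $\cC$, because their cut-off errors
could leave $\bar\cC$. The next lemma reaches the faces without such errors.

\begin{lemma}\label{L6}
There is $\rho_0>0$ such that, for every $k$ and every $k$-admissible $P\in\cU$, we
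have $\rho(T_k^sP)\ge\rho_0$ for all sufficiently small $s>0$.
\end{lemma}

\begin{proof}
Let $\beta\in C_c^\infty(\R^{1+2};[0,1])$ be equal to $1$ exactly on the closed unit
ball. Its heat potential $\phi_0$ for the operator $\ell_k$ is smooth, has bounded
derivatives of all orders, and solves $\ell_k\phi_0=-\beta$. Let
$\phi=\chi(t/L^2,x/L)\phi_0$, where $\chi$ is a cut-off equal to $1$ near the origin.
For large $L$ we have $\ell_k\phi=-\beta+O(1/L)$, with no error on the support of
$\beta$. Fix such an $L$. Then $\phi$ has compact support, and
\[
h:=1+\ell_k\phi
\]
is nonnegative, bounded, and vanishes exactly on the closed unit ball.

Fix a box containing the support of $\phi$ for each $k$. Fill at least half of
$\omega$ with finitely many disjoint small copies of this box, obtained by
translations and parabolic dilations. In a copy of scale $r$, let $\varphi$ be the
translate of $s\,r^2\phi(t/r^2,x/r)\,P_k$. It is as small as we wish. The copies of
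the unit ball are the cells, labelled $k$. They occupy at least a fixed proportion
$\rho_0$ of $\omega$.

The vector $e=\xi_k+\ell\phi-h\xi_k$ is bounded and has $e_k=0$. In the rescaled
variables,
\[
T_k^sP+\ell\varphi=T_k^0P+s(\xi_k+\ell\phi)\otimes P_k=T_k^{sh}\big(P+s\,e\otimes P_k\big).
\]
For small $s$, the matrix $P+s\,e\otimes P_k$ is a $k$-admissible element of $\cU$,
and $sh\le1$. Outside the cells $h>0$, so the field lies in $\cU$ by rule (ii). On
the cells $h=0$, so the field lies in $\bar\cC\times\bar\cC$ and its $k$-th row
vanishes.
\end{proof}

Let $P\in\cU$ be $k$-admissible and $0<s\le1$. For $0<s'<s$, the point $T_k^sP$ lies
on the segment $[T_k^{s'}P,P]$. Applying Lemmas \ref{L5} and \ref{L6} and letting
$s'\to0$, we obtain
\begin{equation}\label{kill}
\rho(T_k^sP)\ge(1-s)\rho_0+s\rho(P).
\end{equation}
If $P\in\cU_0$, each of $S_\pm P$ has the form $T_k^{\delta^2}P'$ with $P'\in\cU$
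$k$-admissible. So $\rho(S_\pm P)\ge\rho_0/2$ by \eqref{kill}. Since $P$ is the
midpoint of $S_+P$ and $S_-P$, Lemma \ref{L5} gives $\rho(P)\ge\rho_0/2$. This bound
passes from $\cU_n$ to $\cU_{n+1}$ by Lemma \ref{L5} and \eqref{kill}. Therefore
\begin{equation}\label{rho}
\rho\ge\rho_0/2\quad\text{on }\cU .
\end{equation}

\step{4}{Construction of the two functions.}

\noindent Let $\omega_0=(0,T)\times(0,1)^2$ and $\mathbf w_0=(0,\,c(t-T))$. The state
of this pair is $(\bar p,\bar p+c\,\xi_3)$, which belongs to $\cU_0$ for a small
$c>0$. Suppose that we have built a smooth pair $\mathbf w_n$ whose state is good on
$\omega_0$. Let $\omega_n$ be the complement of its cells in $\omega_0$.

We first make the state constant on a large part of $\omega_n$. On a compact subset of
$\omega_n$, the state stays in a compact subset of $\cU$. Take disjoint boxes of size
$r^2\times r\times r$ in such a subset. In each box, let $\mathbf q$ be the Taylor
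polynomial of $\mathbf w_n$ at the centre, of parabolic degree two. Replace
$\mathbf w_n$ by $\mathbf w_n+\chi(\mathbf q-\mathbf w_n)$, where $\chi$ is a rescaled
cut-off. This changes the functions by $O(r^3)$ and the state by $O(r)$. For small $r$
the state remains in $\cU$, and it is constant in the interior of each set
$\{\chi=1\}$. We can arrange that these interiors cover at least half of $\omega_n$.

Now apply \eqref{rho} in each of them. We obtain a smooth pair $\mathbf w_{n+1}$ whose
state is good, whose cells include the previous ones, and such that
\[
\mathbf w_{n+1}-\mathbf w_n\in C_c^\infty(\omega_n),\qquad
|\mathbf w_{n+1}-\mathbf w_n|\le2^{-n-3}cT,\qquad
|\omega_{n+1}|\le(1-\rho_0/8)|\omega_n| .
\]

Extend the pairs and their cells periodically in $x$. The pairs converge uniformly to
a continuous pair vanishing at time $T$. The two limits differ by at least $cT/2$ at
$t=0$. Each convex combination of the two components of $\mathbf w_n$ satisfies
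\eqref{signs} classically. So each convex combination of the limits satisfies
\eqref{signs} in the viscosity sense.

Let $O_k$ be the union of the interiors of all cells labelled $k$. The three sets are
disjoint, and their union has full measure because $|\omega_n|\to0$. Once a cell has
been created, the functions are never modified on it again. The limits are therefore
smooth in $O_k$ and solve $\cR_kw+f_k=0$ there. \qed

\subsection{Proof of Theorem \ref{T2}}

Let $\Gamma$ be a cluster with at least three elements, connected by $\cE_\Gamma$. It
contains a loop, which must be mixed. By symmetry we may therefore choose distinct
$i_1\in\Gamma\cap I^+$ and $i_2,i_3\in\Gamma\cap I^-$. Set $g_i=0$ and
\[
(\cP_i,\psi_i)=\begin{cases}
(\cR_1,f_1),&i\in\Gamma\cap I^+,\\
(\cR_2,f_2),&i=i_2,\\
(\cR_3,f_3),&i\in\Gamma\cap I^-,\ i\ne i_2,\\
(\cR_3,0),&i\notin\Gamma .
\end{cases}
\]
For $k=1,2,3$, choose a spanning tree $\cE_k\subset\cE_\Gamma$ of $\Gamma$ directed
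towards $i_k$. It contains no loop, and every element of $\Gamma$ other than $i_k$ has
an option in it. Choose $\zeta_k\in C_b^\infty$ with $\zeta_k\ge0$ and
$\{\zeta_k>0\}=O_k$. Number the options by distinct integers $n(e)\ge0$. For
$e=(i,j)\in\cE$ and a large constant $M$, put
\[
c_e=-\sigma_i2^{n(e)}\sum_{k:\,e\notin\cE_k}\zeta_k\quad(e\in\cE_\Gamma),\qquad
c_e=-\sigma_i2^{n(e)}M\quad(e\notin\cE_\Gamma).
\]

Assumptions (B1) and (B2) hold. A one-sided loop contains an option outside
$\cE_\Gamma$, and all its transfers have the same sign. This gives (B3).

To check (N), note that a nonempty signed sum of distinct powers of $2$ is a nonzero
integer. If a loop $\gamma$ is not contained in $\cE_\Gamma$, then $c_\gamma$ vanishes
nowhere once $M$ is large. If it is contained in $\cE_\Gamma$, then on $O_k$ the
function $c_\gamma$ is a nonzero integer multiple of $\zeta_k$, since
$\gamma\not\subset\cE_k$. So (N) holds.

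Let $w$ be any of the convex combinations in Proposition \ref{P}. Put $u^i=w$ for
$i\in\Gamma$ and $u^i=0$ otherwise. For large $M$, the constraints
$\sigma_i(u^i-u^j-c_{ij})\ge0$ hold. The inequalities
$\sigma_i(\cP_iu^i+\psi_i)\le0$ follow from \eqref{signs}, and the yields outside
$\Gamma$ solve their equations everywhere.

It remains to check the equation for $i\in\Gamma$ where no option is tight. Outside
$O_1\cup O_2\cup O_3$, all options of $\cE_\Gamma$ are tight, so every $i\in\Gamma$ has
a tight option. On $O_k$, all options of $\cE_k$ are tight. So only $i_k$ can be without
one, and it solves its equation on $O_k$.

Hence $u$ solves $(VI)$, and we obtain a continuum of bounded solutions. They belong to
$W_{loc}(Q)$ by \eqref{signs} and Lemma \ref{L3}, applied to the collinear pair
$(\cR_1,\cR_2)$ with $u_n=w$. \qed

\begin{remark}\rm
Take one profit yield $u^1$ and two cost yields $u^2,u^3$, subject to
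$u^1\ge u^j-a_j$ and $u^j\le u^1+b_j$ for $j=2,3$. With
$(\cP_k,\psi_k)=(\cR_k,f_k)$, one can simply choose
\[
a_2=\zeta_1+\zeta_3,\qquad a_3=\zeta_1+\zeta_2,\qquad b_2=\zeta_2,\qquad b_3=\zeta_3 .
\]
Then $a_j\ne b_j$ almost everywhere, as in \cite{DHM}, and $u^1=u^2=u^3=w$ is a solution
for each $w$ as above. By (K1), each of these solutions also solves the system of Snell
envelopes \eqref{snell}.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{BE} H. Brezis, L. C. Evans, A variational inequality approach to the
Bellman--Dirichlet equation for two elliptic operators, \emph{Arch. Rational Mech.
Anal.} 71 (1979).
\bibitem{CDS} L. Caffarelli, D. De Silva, O. Savin, The two membranes problem for
different operators, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 34 (2017).
\bibitem{CDV} L. Caffarelli, L. Duque, H. Vivas, The two membranes problem for fully
nonlinear operators, arXiv:1708.09420.
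\bibitem{CTW} S. Chen, N. S. Trudinger, X.-J. Wang, Sharp maximum estimates for linear
uniformly elliptic equations with measurable coefficients, arXiv:2610.23596.
\bibitem{CKS} M. G. Crandall, M. Kocan, A. \'Swi\c{e}ch, $L^p$-theory for fully
nonlinear uniformly parabolic equations, \emph{Comm. Partial Differential Equations} 25
(2000).
\bibitem{DHM} B. Djehiche, S. Hamad\`ene, M.-A. Morlais, Optimal stopping of expected
profit and cost yields in an investment under uncertainty, \emph{Stochastics} 83 (2011).
\bibitem{DHM2} B. Djehiche, S. Hamad\`ene, M.-A. Morlais, Viscosity solutions of systems
of variational inequalities with interconnected bilateral obstacles, arXiv:1211.4991.
\bibitem{DH} B. Djehiche, A. Hamdi, A full balance sheet two-modes optimal switching
problem, arXiv:1411.5852.
\bibitem{EK} N. El Karoui, C. Kapoudjian, E. Pardoux, S. Peng, M.-C. Quenez, Reflected
solutions of backward SDE's, and related obstacle problems for PDE's, \emph{Ann.
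Probab.} 25 (1997).
\bibitem{Far} D. Faraco, Milton's conjecture on the regularity of solutions to isotropic
equations, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 20 (2003).
\bibitem{GMR} I. Gonz\'alvez, A. Miranda, J. D. Rossi, Monotone iterations of two
obstacle problems with different operators, arXiv:2310.17745.
\bibitem{Ish} H. Ishii, On the equivalence of two notions of weak solutions, viscosity
solutions and distribution solutions, \emph{Funkcial. Ekvac.} 38 (1995).
\bibitem{IK} H. Ishii, S. Koike, Viscosity solutions of a system of nonlinear
second-order elliptic PDEs arising in switching games, \emph{Funkcial. Ekvac.} 34 (1991).
\bibitem{Jen} R. Jensen, Uniformly elliptic PDEs with bounded, measurable coefficients,
\emph{J. Fourier Anal. Appl.} 2 (1996).
\bibitem{Kry} N. V. Krylov, \emph{Lectures on Elliptic and Parabolic Equations in Sobolev
Spaces}, Amer. Math. Soc., 2008.
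\bibitem{LST} N. Q. Le, Q. Sun, H. V. Tran, Unbounded variation solutions for uniformly
elliptic equations in nondivergence form in dimension three, arXiv:2608.13380.
\bibitem{Lie} G. M. Lieberman, \emph{Second Order Parabolic Differential Equations},
World Scientific, 1996.
\bibitem{MS} S. M\"uller, V. \v Sver\'ak, Convex integration for Lipschitz mappings and
counterexamples to regularity, \emph{Ann. of Math.} 157 (2003).
\bibitem{Nad} N. Nadirashvili, Nonuniqueness in the martingale problem and the Dirichlet
problem for uniformly elliptic operators, \emph{Ann. Scuola Norm. Sup. Pisa} 24 (1997).
\bibitem{Saf} M. V. Safonov, Nonuniqueness for second-order elliptic equations with
measurable coefficients, \emph{SIAM J. Math. Anal.} 30 (1999).
\bibitem{Sob} P. E. Sobolevskii, On equations with operators forming an acute angle,
\emph{Dokl. Akad. Nauk SSSR} 116 (1957).
\bibitem{Wang} L. Wang, On the regularity theory of fully nonlinear parabolic equations
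I, II, \emph{Comm. Pure Appl. Math.} 45 (1992).
\end{thebibliography}
\end{document}
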